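# Constant-factor approximability of the 2-stage stochastic matroid base problem over a finite field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 2-stage stochastic matroid base problem, some elements are bought at known costs, and the rest of a base is bought after one of $k$ listed cost scenarios is revealed. We ask which matroids admit an approximation ratio independent of $k$ and of the rank. We answer this for every minor-closed class of matroids representable over a fixed finite field. If the class omits a member of each of three explicit families, or equivalently if its members have polynomially many cocircuits, then LP rounding gives a deterministic constant-factor approximation. Otherwise it is NP-hard to achieve the ratio $(1-\varepsilon)\ln k$.

*Keywords:* Two-stage stochastic matroid base problem; Excluded minors; Branch-width; Epsilon-nets

## 1. Introduction

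We study how the approximability of the 2-stage stochastic matroid base problem depends on the matroid. A planner buys some elements today, learns which of $k$ cost scenarios has occurred, and then pays the new prices to complete a base. The aim is to minimize the expected total payment. The difficulty is that one first-stage purchase must serve all scenarios, and this can encode set cover. It is natural to ask which matroids have enough room for such an encoding, and whether all the others admit a constant ratio.

For spanning trees of an $n$-node graph, Dhamdhere, Ravi and Singh [2] gave a randomized $O(\log n+\log k)$-approximation and proved logarithmic hardness. Goerigk, Kasperski and Zieliński [7] obtained the same ratio for the worst-case objective. Fukunaga, Ravi, Rudenko and Tang [4] gave a deterministic $O(\log r+\log k)$-approximation for every matroid of rank $r$. The reduction to submodular set cover in their preprocessing step also applies to the whole problem and yields $1+\ln k$ (see Section 2), so we regard this as the ratio to beat. We are not aware of a published classification of the matroids that allow a constant ratio.

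**Our contribution.** Fix a prime power $q$, and let $\mathcal M$ be a minor-closed class of GF($q$)-representable matroids. This includes all minor-closed classes of graphic, cographic, regular or binary matroids. We identify three families of obstructions:

- $\Theta_t$, the cycle matroid of $K_{2,t}$;
- $\Lambda_t$, a chain of $t$ four-point lines;
- $\Xi_t$, the cycle matroid of a crossed ladder of length $t$.

If $\mathcal M$ contains none of these for some $t$, we give a deterministic polynomial-time constant-factor approximation. Otherwise the ratio $(1-\varepsilon)\ln k$ is NP-hard on $\mathcal M$ for every $\varepsilon>0$. The first case holds exactly when the natural LP has bounded integrality gap, and exactly when the members of $\mathcal M$ have polynomially many cocircuits. The ratio and the exponent of the running time depend on $q$ and $t$, and we make no attempt to keep them small.

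For example, outerplanar graphs fall in the first case and series-parallel graphs in the second. The first case also contains the bond matroids of graphs in which a bounded number of vertices meet all cycles.

The main step is a bound on hitting sets. For a set system of bounded VC-dimension, $\varepsilon$-nets of size $O(\frac1\varepsilon\log\frac1\varepsilon)$ exist [8], and the logarithm is needed in general [10]. We show that it is not needed for the cocircuits of a matroid over a fixed finite field, even with costs. A simple precedent is multicut in trees [5], which by planar duality corresponds to hitting bonds of an outerplanar graph.

We use the matroid grid theorem [6], Hliněný's finite-state description of matroids of bounded branch-width [9], and quasi-uniform sampling [1,14]. Our distinction between rigid and flexible parts of a cocircuit is in the spirit of the study of ambiguity in finite automata [15]. Rounding a first-stage solution at the threshold $1/2$ follows Shmoys and Swamy [13].

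Section 2 defines the problem and the obstructions. Section 3 develops the structure of cocircuits when the obstructions are absent. Section 4 gives the algorithm, and Section 5 completes the classification.

## 2. Problem definition

Let $M$ be a matroid on a set $E$ of $n$ elements, with rank function $r$, given by an independence oracle. We are given nonnegative first-stage costs $c_0$, and scenarios $i=1,\dots,k$ with probabilities $p_i$ and nonnegative costs $c_i$. As in [4], $c_i^*(M/F)$ denotes the minimum $c_i$-cost of a base of $M/F$. We seek $F\subseteq E$ minimizing
$$c_0(F)+\sum_{i=1}^k p_i\,c_i^*(M/F).$$
We need not require $F$ to be independent, since a maximal independent subset of $F$ is at least as good.

A solution can be written as sets $F_0,F_1,\dots,F_k$ with $\sum_{i\ge1} r(F_0\cup F_i)=k\,r(E)$. The left-hand side is monotone and submodular on $E\times\{0,\dots,k\}$, and it is at most $k$ on singletons. Hence Wolsey's greedy algorithm [16] has ratio $1+\ln k$.

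We use the following relaxation, which can be solved in polynomial time by the ellipsoid method and submodular minimization:
$$
\begin{aligned}
\min\ & c_0\cdot x+\sum_{i=1}^k p_i\,c_i\cdot y_i\\
\text{s.t. }& x(E\setminus S)+y_i(E\setminus S)\ge r(E)-r(S)\qquad (S\subseteq E,\ 1\le i\le k),\\
&0\le x\le 1,\quad y_i\ge0 .
\end{aligned}\tag{1}
$$

**Definition 1** *(Obstructions).* Let $b_0,b_1,b_1',\dots,b_t,b_t'$ be linearly independent vectors. Each of the following matroids consists of blocks $i=1,\dots,t$, and each block has two halves.

| Matroid | First half of block $i$ | Second half of block $i$ | Definition of $a_i$ |
|---|---|---|---|
| $\Theta_t$ | $b_i$ | $a_{i-1}+b_i$ | $b_0$ |
| $\Lambda_t$ | $b_i$ | $a_{i-1}+\delta_i b_i$ | $b_0+\sum_{j=1}^{i} b_j$ |
| $\Xi_t$ | $b_i,\ b_i'$ | $a_{i-1}+b_i,\ a_{i-1}+b_i'$ | $b_0+\sum_{j=1}^{i}(b_j+b_j')$ |

Here the $\delta_i$ are scalars different from $0$ and $1$.

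These matroids do not depend on the field or on the $\delta_i$. Indeed, $\Theta_t=M(K_{2,t})$. The matroid $\Xi_t$ is the cycle matroid of the graph with $t+1$ layers of two vertices and all four edges between consecutive layers. Finally, $\Lambda_t$ is obtained by gluing $t$ copies of $U_{2,4}$ in a row at the points $a_i$ and then deleting $a_0,\dots,a_t$. It is nonbinary for $t\ge3$.

Each obstruction is a minor of the next one in its family: contract the first half of the last block and delete the second half.

## 3. Properties of matroids

Roughly speaking, we read a cocircuit along a tree with boundedly many states per node. If it can be altered independently in many places, we find an obstruction. Otherwise it is a union of boundedly many sets from a sparse family, and such sets are cheap to hit.

**Notation.** Throughout Sections 3 and 4, $M$ is GF($q$)-representable and has no minor isomorphic to $\Theta_t$, $\Lambda_t$ or $\Xi_t$. A *constant* is a number depending only on $q$ and $t$. The connectivity function $\lambda(Z)=r(Z)+r(E\setminus Z)-r(E)$ is symmetric and submodular, is unchanged by duality, and does not increase in minors.

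A *decomposition* of $M$ is a rooted tree in which every node has at most two children. The nodes with one child are labeled bijectively by $E$, and their children are the leaves. We write $v\preceq u$ if $v$ is $u$ or a descendant of $u$. Let $E_u$ be the set of labels at or below $u$, so that $E_u=\varnothing$ for a leaf. The *width* is $\max_u\lambda(E_u)$. Thus a decomposition is a rooted branch-decomposition with an empty leaf added below each element.

Since $K_{2,t}$ is planar, the following is a special case of the grid theorem [6], combined with the algorithm of Oum and Seymour [11].

**Theorem 1** *([6,11]). There is a constant $w$ such that every GF($q$)-representable matroid without a $\Theta_t$-minor has a decomposition of width at most $w$. One can be found in polynomial time from an independence oracle.*

We fix such a decomposition. Two sets $P,P'\subseteq E_u$ are *equivalent at $u$* if, for every $Q\subseteq E\setminus E_u$, the set $P\cup Q$ is a cocircuit exactly when $P'\cup Q$ is. A *state at $u$* is an equivalence class whose members extend to cocircuits in this way. The next fact is known [9], and we include its short proof.

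**Lemma 1.** *There is a constant $s$ such that every node has at most $s$ states.*

**Proof.** Represent the dual matroid over GF($q$), so that cocircuits become minimal dependent sets. The space $\Gamma=\langle E_u\rangle\cap\langle E\setminus E_u\rangle$ has dimension at most $w$. For $P\subseteq E_u$, let $\phi(P)=\langle P\rangle\cap\Gamma$ if $P$ is independent, and let $\phi(P)$ be a special symbol otherwise.

For $Q\subseteq E\setminus E_u$, the pair $(\phi(P),Q)$ determines whether $P\cup Q$ is independent. Hence $\phi(P)$ and the set $\{\phi(P-e):e\in P\}$ determine the class of $P$. There are boundedly many possibilities for these data. □

Let $\alpha$ be a state at $v$ and $\beta$ a state at $u\succeq v$. A *link* from $\alpha$ to $\beta$ is a set $R\subseteq E_u\setminus E_v$ such that $P\cup R\in\beta$ for $P\in\alpha$. By the definition of equivalence, the choice of $P$ does not matter. If $v\preceq y\preceq u$, then the links from $\alpha$ to $\beta$ are exactly the unions of a link from $\alpha$ to a state at $y$ and a link from that state to $\beta$. This splitting is unique.

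A link is *rigid* if it is the only link between its two states. The part of a rigid link between any two nodes of its path is again rigid. A cocircuit $C$ has a state at every node, and $C\cap(E_u\setminus E_v)$ is a link between its states at $v$ and $u$. If this link is not rigid, we call $(v,u)$ *flexible for $C$*.

The following lemma shows where the three obstructions come from.

**Lemma 2.** *There is a constant $\ell$ such that no cocircuit $C$ has nodes $u_0\prec u_1\prec\dots\prec u_\ell$ with every pair $(u_{i-1},u_i)$ flexible for $C$.*

**Proof.** Put $\kappa=q^{2w+1}$, $L=(2w+2)(2\kappa+1)$ and $m=3\kappa t+2$. Let $\ell=Lm'$, where the constant $m'$ is large enough for the use of Ramsey's theorem in Step 2. Suppose that $C$ and the nodes exist.

Let $R_i$ be the link of $C$ between $u_{i-1}$ and $u_i$, and let $R_i'\neq R_i$ be another link between the same states. Replacing $R_i$ by $R_i'$ for any set of indices gives a cocircuit, because the states at the nodes $u_i$ do not change. Let $C'$ be obtained by making all the replacements, and let $N=M/(E\setminus(C\cup C'))$. All these cocircuits are cocircuits of $N$. In the rest of the proof, ranks refer to $N$.

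*Step 1: large minimal dependencies.* The set $H=C'\setminus C$ is a hyperplane of $N$. Let $G$ be a base of $H$. It meets every $R_i'$, since $H\setminus R_i'$ lies in two different hyperplanes: $H$, and the complement of the cocircuit in which only $R_i$ is replaced. Represent $N$ over GF($q$), extend $G$ to a basis by a vector $g_0$, and scale the elements $p\in C$ so that
$$p=g_0+\sum_{g\in G}A_{gp}\,g .$$
This defines a matrix $A$ with rows $G$ and columns $C$.

For $j=1,\dots,m'$, let $Z_j$ consist of the elements of $N$ in $E_{u_{jL}}\setminus E_{u_{(j-1)L}}$, and let $\bar Z_j$ be its complement in $N$. The connectivity of $Z_j$ is at most $2w$, and $|G|=r(N)-1$. Therefore
$$\bigl(r(Z_j)-|G\cap Z_j|\bigr)+\bigl(r(\bar Z_j)-|G\cap \bar Z_j|\bigr)\le 2w+1, \tag{2}$$
and both summands are nonnegative.

Let $P_j=Z_j\cap(C\setminus C')$. Making just the $L$ replacements inside $Z_j$ gives a cocircuit whose complement is the hyperplane $P_j\cup(H\cap\bar Z_j)$. In particular, $P_j\ne\varnothing$.

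Consider the rows in $G\cap Z_j$ as functions on $P_j$, modulo the constant functions. Their linear dependencies correspond to the linear functionals that vanish on $P_j\cup(G\cap\bar Z_j)$. By (2), this set has corank at most $2w+2$, so the dependencies form a space of dimension at most $2w+2$. The functional defining the hyperplane above gives a dependency in which every row has a nonzero coefficient.

Thus the at least $L$ rows in $G\cap Z_j$ are covered by at most $2w+2$ fundamental circuits. We obtain a set $G_j\subseteq G\cap Z_j$ such that
$$|G_j|>2\kappa,\ \text{ and the rows } G_j \text{ are minimally dependent on } P_j \text{ modulo constants.} \tag{3}$$

*Step 2: a homogeneous form.* By (2), the submatrices $A[G\cap\bar Z_j,\,C\cap Z_j]$ and $A[G\cap Z_j,\,C\cap\bar Z_j]$ have rank at most $2w+1$. So $P_j$ splits into at most $\kappa$ *types* of columns that agree on all rows outside $Z_j$. Likewise, $G_j$ splits into at most $\kappa$ types of rows that agree on all columns outside $Z_j$. Number the types for each $j$.

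Color each pair $i<j$ by the two matrices $A[G_i,P_j]$ and $A[G_j,P_i]$, written with one row and one column per type. There are boundedly many colors. By Ramsey's theorem, we can keep $m$ indices, renamed $1,\dots,m$ in order, on which the color is a fixed pair $(U,V)$. All of them then have the same row and column types. For $g\in G_i$ and $p\in P_j$ of type $\tau$, we have
$$A_{gp}=U_{g\tau}\ \text{ if } i<j,\qquad A_{gp}=V_{g\tau}\ \text{ if } i>j,$$
where these entries depend on $g$ only through its type. Merge column types that have the same columns in both $U$ and $V$. Contract the elements of $G$ outside $G_1\cup\dots\cup G_m$.

Call the indices $2,\dots,m-1$, and the rows belonging to them, *inner*. Put $B=U-V$. For $g\in G_j$ and $p\in P_j$ of type $\tau$, put $D_{gp}=A_{gp}-V_{g\tau}$. Define
$$z_\tau=g_0+\sum_{g\in G_1}U_{g\tau}\,g+\sum_{i=2}^m\sum_{g\in G_i}V_{g\tau}\,g .$$
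If $j$ is inner and $p\in P_j$ has type $\tau$, then
$$p=z_\tau+\sum_{1<i<j}\ \sum_{g\in G_i}B_{g\tau}\,g+\sum_{g\in G_j}D_{gp}\,g. \tag{4}$$
Each $z_\tau$ is linearly independent of the inner rows, because its $g_0$-coordinate is $1$. For $\tau\ne\tau'$, the vectors $z_\tau,z_{\tau'}$ and the inner rows are jointly independent, because $z_\tau$ and $z_{\tau'}$ differ in a coordinate of $G_1\cup G_m$.

*Step 3: finding an obstruction.* Suppose first that a row type has nonzero entries $\beta,\beta'$ of $B$ in two different column types $\tau,\tau'$. For $i=1,\dots,t$, choose $g_i\in G_{2i}$ of this row type, and $p_i,p_i'\in P_{2i+1}$ of types $\tau,\tau'$. Contract all inner rows other than the $g_i$, and delete all remaining elements other than the $p_i$ and $p_i'$. By (4), the vectors
$$b_0=z_{\tau'}/\beta'-z_\tau/\beta,\qquad b_i=z_\tau/\beta+g_1+\dots+g_i$$
are independent and satisfy $p_i=\beta b_i$ and $p_i'=\beta'(b_0+b_i)$. This is a $\Theta_t$-minor. Hence each row of $B$ has at most one nonzero entry.

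Next consider three patterns at an inner index $j$. In each, $g,g'\in G_j$, and $p,p'\in P_j$ have type $\tau$.

- (a) $B_{g\tau}=0$ and $D_{gp}\ne0$.
- (b) $B_{g\tau}\ne0$ and $D_{gp}\notin\{0,B_{g\tau}\}$.
- (c) $D_{gp}=B_{g\tau}\ne0$, $\ D_{g'p'}=B_{g'\tau}\ne0$, and $D_{gp'}=D_{g'p}=0$.

Suppose that the same pattern occurs with the same $\tau$ at $t$ inner indices. Keep the elements named in these occurrences, contract the other inner rows, and delete everything else. Take $b_0=z_\tau$. At the $i$th occurrence, take $b_i=D_{gp}\,g$ in case (a), take $b_i=B_{g\tau}\,g$ in cases (b) and (c), and take $b_i'=B_{g'\tau}\,g'$ in case (c). Then (4) gives $\Theta_t$, $\Lambda_t$ or $\Xi_t$, respectively.

There are $3\kappa t$ inner indices, so some inner index $j$ has none of the patterns.

*Step 4: a contradiction.* Fix this $j$. Since (a) and (b) are absent, each row of $D$ on $P_j$ is a multiple of the indicator of a set $S_g$ contained in a single column type. Since (c) is absent, the sets $S_g$ within each type form a chain.

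Let $W$ be the space of functions on $P_j$ that are constant on each type, so $\dim W\le\kappa$. Modulo $W$, row $g$ of $A$ equals row $g$ of $D$. Let $\nu$ be the number of distinct sets $S_g$ that are neither empty nor a whole type. Their indicators are independent modulo $W$. The dependency in (3) uses every row, so each of these $\nu$ sets belongs to at least two rows. Thus $\nu\le|G_j|/2$.

By (3), the rows $G_j$ and the constants span a space of dimension $|G_j|$. That space also has dimension at most $\kappa+\nu$. Hence $|G_j|\le2\kappa$, contradicting (3). □

**Lemma 3.** *Every cocircuit is a union of at most $2^\ell$ sets, each of which is a rigid link or a singleton.*

**Proof.** Fix a cocircuit $C$. Let $h(u)$ be the largest $h$ for which there are nodes $u_0\prec\dots\prec u_h\preceq u$ with consecutive pairs flexible. We show by induction that $C\cap E_u$ is a union of at most $2^{h(u)+1}-1$ such sets. The lemma then follows from Lemma 2 at the root.

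If $h(u)=0$, then $C\cap E_u$ is a rigid link starting at any leaf below $u$. Otherwise, let $v\preceq u$ be a lowest node with $h(v)=h(u)$. The link $C\cap(E_u\setminus E_v)$ is rigid. If it were not, we could append $u$ to a longest sequence below $v$, since enlarging a flexible pair keeps it flexible. Now either $|E_v|=1$, or $v$ has two children with smaller values of $h$, to which induction applies. □

Rigid links can still form too rich a family, so we break them up further. Fix an order of the states at each node. For a state $\alpha$, take the highest node that can be reached from $\alpha$ by a rigid link, and the first state there that can be so reached. We call the corresponding rigid link the *track* of $\alpha$. It exists because the empty link from $\alpha$ to itself is rigid. An *initial part* of a track is its intersection with $E_y$ for a node $y$ on its path.

An *atom at $u$* is a set that is the only member of a state at $u$. If $P$ is an atom at $u$ and $v\preceq u$, then $P\cap E_v$ is an atom at $v$.

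A *step* of a link is its part between two consecutive nodes of its path. A step of a rigid link either has at most one element or is an atom at the sibling of the lower node. Indeed, any equivalent set at that sibling could be substituted for it.

A *piece* is a singleton, an atom, or an initial part of a track. There are $O(n^2)$ pieces.

**Lemma 4.** *Every rigid link is a union of at most $2s$ pieces.*

**Proof.** Let $R$ be a rigid link from a state at $v$ to a state at $u$. Start at $v$, and take the track of the current state of $R$. This track extends at least to $u$, because the remaining part of $R$ is rigid. Follow the track for as long as it agrees with $R$, stopping at $u$. If $u$ has not been reached, take the next step of $R$ and restart from the node above that step. Each round uses at most two pieces.

We claim that the tracks of different rounds have different states at $u$, which bounds the number of rounds by $s$. Suppose that a track $K$ and a later track $K'$ have the same state at $u$. Follow $R$ from the start of $K$ to the start of $K'$, and then follow $K'$ to $u$. This link has the same two end states as $K\cap E_u$. It differs from $K\cap E_u$ at the step where $K$ leaves $R$. This contradicts the rigidity of $K$. □

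The *trace* of a set on $X$ is its intersection with $X$.

**Lemma 5.** *There is a constant $a$ such that, for every $X\subseteq E$ and $j\ge1$, the pieces have at most $a|X|j$ distinct nonempty traces on $X$ of size at most $j$.*

**Proof.** Mark a node if its label is in $X$, or if it has two children whose sets both meet $X$. At most $2|X|$ nodes are marked. For every node $y$ with $E_y\cap X\ne\varnothing$, there is a unique marked node $z\preceq y$ with $E_z\cap X=E_y\cap X$. The trace of an atom at $y$ is the trace of an atom at $z$. Hence singletons and atoms contribute at most $(2s+1)|X|$ nonempty traces.

Now consider an initial part of the track of a state $\alpha$, with nonempty trace. Let $y$ be the upper node of its first step that meets $X$. Let $z$ be as above, and let $z^+$ be the highest node with $E_{z^+}\cap X=E_z\cap X$. The trace of this step is the label of $z$, or the trace of an atom at $z$ or at a child of $z$. Given $z$, this leaves at most $3s$ possibilities. The track meets no further element of $X$ up to $z^+$.

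Suppose that the track continues above $z^+$. For each state $\gamma$ at $z^+$, record whether the number of links from $\alpha$ to $\gamma$ is zero, one, or at least two. There are at most $3^s$ records. Since links split uniquely at $z^+$, the record determines which states above $z^+$ can be reached from $\alpha$ by a rigid link. It also determines the part of each such link above $z^+$. So it determines the rest of the track.

The initial parts of this remainder are nested, and therefore have at most $j$ traces of size less than $j$. Altogether, tracks contribute at most $2|X|\cdot3s\cdot(1+3^sj)$ traces. □

We use the following case of the theorem of Chan, Grant, Könemann and Sharpe, which builds on Varadarajan's method [14].

**Theorem 2** *([1]). For every $a$ there is a number $\mu$ with the following property. Let $\mathcal K$ be a family of subsets of $E$ that has at most $a|X|j$ nonempty traces of size at most $j$ on $X$, for all $X\subseteq E$ and $j\ge1$. Let $c,x\in\mathbb R_+^E$ satisfy $x(K)\ge1$ for all $K\in\mathcal K$. Then some set $F$ with $c(F)\le\mu\,c\cdot x$ meets every member of $\mathcal K$.*

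**Lemma 6.** *The matroid $M$ has at most $n^{O(1)}$ cocircuits. Moreover, there is a constant $\rho$ such that, for all $c,x\in\mathbb R_+^E$, some set $F$ with $c(F)\le\rho\,c\cdot x$ meets every cocircuit $C$ with $x(C)\ge1$.*

**Proof.** By Lemmas 3 and 4, every cocircuit is a union of at most $d=2^{\ell+1}s$ pieces. This gives the first claim.

If $x(C)\ge1$, then $C$ contains a piece of $x$-value at least $1/d$. Apply Theorem 2 to the family of all such pieces and the vector $dx$. Lemma 5 verifies its hypothesis, and we may take $\rho=d\mu$. □

## 4. Algorithm

### 4.1. Overview

We solve (1), and then buy a set that meets every cocircuit $C$ with $x(C)\ge1/2$. Such a set lets the second-stage part of the LP pay for the completion in every scenario. Lemma 6 shows that a cheap set exists. To find one deterministically, we round $x$ to small integers and use dynamic programming on the decomposition. The pieces are needed only in the analysis.

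### 4.2. Preprocessing

Seymour [12] showed that the hyperplanes of a matroid, and hence its cocircuits, can be listed from an independence oracle in time polynomial in $n$ and their number. By Lemma 6, this takes polynomial time for $M$. From the list, we obtain the states at each node by comparing the completions of the sets $C\cap E_u$. For a node with two children, we also record which state, if any, results from each pair of states of its children. Testing one representative from each state suffices.

**Lemma 7.** *Given integer weights $\tilde x(e)\in\{0,\dots,4n\}$, we can find in polynomial time a set of minimum $c_0$-cost that meets every cocircuit $C$ with $\tilde x(C)\ge n$.*

**Proof.** The *signature* of $F\subseteq E_u$ assigns to each state $\alpha$ at $u$ the number
$$\max\{\tilde x(P):P\in\alpha,\ P\cap F=\varnothing\},$$
with $\max\varnothing=-\infty$. There are at most $(4n^2+2)^s$ signatures at a node.

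At a node with two children, the members of a state are the unions of members of the recorded pairs of child states. Thus the signature of $F$ is determined by the signatures of its two parts. Working upwards, we keep one cheapest set for each attainable signature. Nodes with one child are handled directly, since there $|E_u|=1$.

At the root, all cocircuits belong to one state. We return the cheapest stored set whose signature is less than $n$. □

### 4.3. Main part

**Algorithm 1.** Constant-factor approximation.

**Input:** a matroid $M$, costs $c_0,\dots,c_k$, and probabilities $p_1,\dots,p_k$.
**Output:** the elements bought in the first stage.

1. Compute a decomposition and its states, as in Theorem 1 and Section 4.2.
2. Compute an optimal solution $(x,y_1,\dots,y_k)$ of (1).
3. Set $\tilde x(e)=\lfloor4n\,x(e)\rfloor$, and compute a set $F$ by Lemma 7.
4. Return a maximal independent subset of $F$.

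**Lemma 8.** *We have $c_0(F)\le4\rho\,c_0\cdot x$, and $c_i^*(M/F)\le2\,c_i\cdot y_i$ for every scenario $i$.*

**Proof.** If $\tilde x(C)\ge n$, then $4x(C)\ge1$. The first bound follows from Lemma 6 applied to $4x$ and the optimality of $F$.

If $x(C)\ge1/2$, then $\tilde x(C)\ge2n-|C|\ge n$. So every cocircuit disjoint from $F$ has $x$-value less than $1/2$.

For $\theta\ge0$, let $S_\theta$ be the closure of $F\cup\{e:c_i(e)\le\theta\}$, and let $h_\theta=r(E)-r(S_\theta)$. Extend a base of $S_\theta$ to a base of $M$. The fundamental cocircuits of the $h_\theta$ added elements avoid $S_\theta$ and cover $E\setminus S_\theta$. Therefore $x(E\setminus S_\theta)\le h_\theta/2$, and (1) gives $y_i(E\setminus S_\theta)\ge h_\theta/2$.

A greedy base of $M/F$ has exactly $h_\theta$ elements of cost greater than $\theta$. Hence
$$c_i^*(M/F)=\int_0^\infty h_\theta\,d\theta\le2\int_0^\infty y_i(\{e:c_i(e)>\theta\})\,d\theta=2\,c_i\cdot y_i .\qquad\square$$

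**Theorem 3.** *Fix $q$ and $t$. On GF($q$)-representable matroids with no minor isomorphic to $\Theta_t$, $\Lambda_t$ or $\Xi_t$, Algorithm 1 runs in deterministic polynomial time. Its solution costs at most a constant times the optimum of (1).*

**Proof.** Every line takes polynomial time, and line 4 does not increase the objective. By Lemma 8, the ratio is at most $\max\{4\rho,2\}$. □

Lemma 8 holds for each scenario separately. The same ratio therefore applies to the worst-case objective $c_0(F)+\max_i c_i^*(M/F)$, if the expectation in (1) is replaced by a maximum.

## 5. Hardness and classification

**Lemma 9.** *In each of $\Theta_t$, $\Lambda_t$ and $\Xi_t$, choosing one half of every block gives a cocircuit.*

**Proof.** Consider a linear functional that vanishes on the halves not chosen. In block $i$, its value at $a_{i-1}$ determines its values at $b_i$, at $b_i'$ if present, and at $a_i$. The values on the chosen half and at $a_i$ are nonzero multiples of the value at $a_{i-1}$. For $\Lambda_t$, this uses $\delta_i\notin\{0,1\}$.

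These functionals therefore form a one-dimensional space, and the support of each nonzero one is the union of the chosen halves. □

**Theorem 4.** *Let $\mathcal M$ be a minor-closed class of GF($q$)-representable matroids, for a fixed prime power $q$.*

1. *Suppose that, for some $t$, the class contains none of $\Theta_t$, $\Lambda_t$ and $\Xi_t$. Then its members have polynomially many cocircuits, (1) has bounded integrality gap on $\mathcal M$, and the problem has a deterministic constant-factor approximation on $\mathcal M$.*
2. *Otherwise, the number of cocircuits is not polynomially bounded, and the integrality gap is unbounded. For every $\varepsilon>0$, it is NP-hard to approximate the problem on $\mathcal M$ within $(1-\varepsilon)\ln k$.*

**Proof.** The first part follows from Lemma 6 and Theorem 3.

In the second case, $\mathcal M$ contains infinitely many members of one family, and hence that whole family. By Lemma 9, its $t$th member has at least $2^t$ cocircuits on at most $4t$ elements.

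Take a feasible set cover instance with $t$ sets and $k$ points, and use the $t$th member of the family. For point $j$, let $C_j$ be the cocircuit that uses the first half of block $i$ exactly when set $i$ contains $j$. Give $b_1,\dots,b_t$ first-stage cost $1$, and give all other elements first-stage cost $t+1$. Scenario $j$ has probability $1/k$, with cost $k(t+1)$ on $C_j$ and cost $0$ elsewhere.

Its second-stage cost is zero if the first-stage set meets $C_j$, and is $k(t+1)$ otherwise. Thus solutions of value at most $t$ correspond exactly to set covers of that size. Any other solution can be replaced by the cover consisting of all $t$ sets. The hardness now follows from that of approximating set cover within $(1-\varepsilon)\ln k$ [3].

For the gap, let $t$ be even, and use one point for each choice of $t/2$ sets, contained in just those sets. Every cover has more than $t/2$ sets. Put $x(b_i)=2/t$ and $x=0$ elsewhere. Let $y_j$ equal $r(E)$ outside $C_j$ and $0$ on $C_j$. This is feasible for (1) and has value $2$. □

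In the second case, the ratio $1+\ln k$ from Section 2 is optimal up to a factor $1+o(1)$, unless P = NP. In the first case, the problem need not have an approximation scheme. The cocircuits of a single cycle are all pairs of its edges, so the same construction encodes vertex cover there.

The examples in the introduction follow directly. Outerplanar graphs exclude $K_{2,3}$, and hence $\Theta_3$ and $\Xi_3$, while $\Lambda_3$ is nonbinary. Series-parallel graphs include every $K_{2,t}$. If a bounded set of vertices meets all cycles of a graph, then each cycle is determined by its boundedly many edges at those vertices. The bond matroid therefore has polynomially many cocircuits.

Finally, the VC-dimension of the family of cocircuits does not increase in minors. By Lemma 9, it is at least $t$ for each obstruction with $t$ blocks. So Lemma 6 and Theorem 3 apply to every GF($q$)-representable matroid whose cocircuits have VC-dimension less than $t$. With unit costs, Lemma 6 then gives $\varepsilon$-nets of size $O(1/\varepsilon)$ for every probability measure on $E$, where the constant depends only on $q$ and $t$.

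We have not classified matroids beyond a fixed finite field. There, the uniform matroids $U_{t,2t}$ form a further hard family by the same reduction. We leave open whether excluding all four families suffices for a constant ratio.
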